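# A sharp quartic bound in the existence theorem for semi-affine variational inequalities with convex polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vu proved that a finite-dimensional semi-affine variational inequality is solvable if it is strictly feasible, its operator is positive semidefinite plus on the recession cone, and its quadratic form decreases at most sublinearly on the constraint set. We determine how large the solutions can be under these assumptions when the set is defined by finitely many convex polynomial inequalities. For a fixed operator, set and reference point, and for bounded constant terms with feasibility margin $\varepsilon$, all solutions have norm $O(\varepsilon^{-4})$. The exponent is independent of the dimension and of the number and degrees of the constraints. It is attained with two quadratic constraints in $\mathbb R^3$. The worst-case exponents greater than 2 are exactly the rationals in $(2,4]$; for self-adjoint operators they are exactly the numbers $2+2/j$, $j=1,2,\dots$. The proofs rest on a complete list of the rates at which a quadratic function can tend to $-\infty$ on such a set.

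**Keywords:** Semi-affine variational inequalities, convex polynomial constraints, solution bounds, recession cone, Puiseux expansion

## 1. Introduction

Let $T$ be a linear operator on a real finite-dimensional Hilbert space $\mathcal H$, let $c\in\mathcal H$, and let $K\subset\mathcal H$ be nonempty, closed and convex, with recession cone $0^+K$. The *semi-affine variational inequality* of Tam [1] is the problem

$$\text{find } x\in K \text{ such that } \langle Tx+c,y-x\rangle\ge0\quad\forall y\in K. \tag{sAVI(T,c,K)}$$

Vu [2, Theorem 3.2] showed that it has a solution under three assumptions:

- **(A1)** $\langle Tv,v\rangle\ge0$ for $v\in0^+K$, and equality implies $(T+T^*)v=0$;
- **(A2)** $\liminf\langle Tx,x\rangle/\|x\|\ge0$ as $\|x\|\to\infty$ in $K$;
- **(A3)** some $\bar x\in K$ satisfies $\langle T\bar x+c,v\rangle>0$ for all $v\in0^+K\setminus\{0\}$.

The proof is by contradiction and does not locate the solutions. We ask how far the theorem can be made quantitative when

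$$K=\{x\in\mathcal H\mid g_i(x)\le0,\ i=1,\dots,m\},\qquad g_i\text{ convex polynomials}. \tag{1}$$

This class includes the convex quadratic constraints treated in [2].

Assumption (A3) holds with *margin* $\varepsilon$ if $\langle T\bar x+c,v\rangle\ge\varepsilon\|v\|$ on $0^+K$. Semialgebraic geometry bounds the solutions by some power of $1/\varepsilon$, and one might expect that power to grow with $m$. Indeed, Khachiyan's system $x_1\ge2$, $x_{i+1}\ge x_i^2$ has only doubly exponential solutions (see [3], [4]). Likewise, the exponent in error bounds for convex quadratic systems deteriorates exponentially with the degree of singularity [5]. We show that the power nevertheless never exceeds 4, and that 4 is optimal.

The reason is a gap in the behavior of quadratic functions. Suppose that the minimum of a quadratic function over $\{x\in K\mid\|x\|\le r\}$ is of order $-r^\alpha$, with $\alpha=0$ if the function is bounded below. For polyhedra, Eaves' theorem [6] yields $\alpha\in\{0,1,2\}$. The Frank–Wolfe type theorems for convex quadratic and convex polynomial constraints [7], [8] concern attainment of a finite infimum. We prove that the values of $\alpha$ occurring on the sets (1) form exactly the set

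$$\mathcal S=\Big(\mathbb Q\cap\big[0,\tfrac34\big]\Big)\cup\{1\}\cup\Big\{1+\tfrac1k\ \Big|\ k=1,2,\dots\Big\}. \tag{2}$$

In particular, (A2) implies a lower bound of order $-\|x\|^{3/4}$. To our knowledge, this gap and the quartic bound are new even for convex quadratic constraints.

Section 2 describes convex polynomials and curves in $K$ near infinity. Section 3 proves the restrictions on the exponents. Section 4 contains the examples that realize them, and Section 5 concludes.

## 2. Notations and preliminary results

Unless stated otherwise, $K$ is a nonempty set of the form (1). The letters $C$ and $\kappa$ denote positive constants that may change from line to line. We write $\varphi\asymp\psi$ if $\varphi/\psi$ eventually lies between two positive constants.

We use three standard facts (see [9]):

- Sets defined by first-order formulas over the reals are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
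- For large $r$, a semialgebraic function of $r$ is the sum of a convergent Puiseux series in decreasing rational powers of $r$.

**Definition 2.1.** For a polynomial $f$ of degree at most 2, put
$$\mu(r)=-\min\{f(x)\mid x\in K,\ \|x\|\le r\}.$$
If $f$ is unbounded below on $K$, then $\mu(r)\asymp r^\alpha$ for a rational $\alpha>0$. Otherwise put $\alpha=0$. We call $\alpha$ the *descent exponent* of $f$ on $K$.

Translating $f$ and $K$ together does not change $\alpha$.

The first lemma is a version at infinity of Schulz's normal form for convex functions of finite type [10]. A related lower bound for convex polynomials appears in [11].

**Lemma 2.1.** *Let $p$ be a convex polynomial with $p(0)=0$ and $\nabla p(0)=0$. There is a finite orthogonal decomposition $\mathcal H=E_0\oplus E_2\oplus E_4\oplus\cdots$, with projections $\pi_s$, such that the following hold with $\omega(x)=\sum_{s\ge2}\|\pi_sx\|^s$:*

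(a) *$\kappa\,\omega(x)-C\le p(x)\le C\omega(x)+C$;*

(b) *$p(x+v)=p(x)$ for $v\in E_0$;*

(c) *$p(x+\sigma v)=p(x)+\sigma\langle\nabla^2p(0)x,v\rangle+\sigma^2p(v)$ for $v\in E_0\oplus E_2$ and $\sigma\in\mathbb R$.*

*Proof.* Since $p\ge0$, each polynomial $t\mapsto p(tv)$ is zero or has positive even degree. For even $s\ge0$, let $V_s$ consist of the $v$ for which its degree is at most $s$. This is a subspace, because
$$0\le p(t(u+v))\le\tfrac12p(2tu)+\tfrac12p(2tv).$$
Put $E_0=V_0$ and $E_s=V_s\cap V_{s-2}^\perp$. For $v\in E_0$, the polynomial $t\mapsto p(x+tv)$ lies between $0$ and $\frac12p(2x)$, so it is constant. This proves (b).

For $u\in E_0^\perp$ and $t>0$, put $\delta_tu=\sum_{s\ge2}t^{1/s}\pi_su$. By convexity, $p(\delta_tu)=O(t)$ as $t\to\infty$. Moreover, $p(\delta_tu)$ is a finite sum of powers of $t$ whose coefficients are polynomials in $u$. Hence $p(\delta_tu)/t$ converges, uniformly on bounded sets, to a convex polynomial $p_1\ge0$ satisfying $p_1(\delta_tu)=tp_1(u)$.

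The zero set of $p_1$ is convex, contains $0$, and contains the line through any two of its points. It is therefore a subspace. Being invariant under $\delta_2$, it is the sum of its intersections with the eigenspaces $E_s$. For $0\ne u\in E_s$, however, $p_1(u)$ is the positive leading coefficient of $p(tu)$. Thus $p_1$ is positive on the compact set $\{u\in E_0^\perp\mid\omega(u)=1\}$. Every nonzero $x\in E_0^\perp$ equals $\delta_tu$ with $t=\omega(x)$ and $u$ in this set. Together with (b), this gives (a).

Let $v\in E_0\oplus E_2$. By (a),
$$p(x+\sigma v)=p(x)+\sigma A(x)+\sigma^2Q(x),$$
where $A(x)=\langle\nabla p(x),v\rangle$ and $0\le Q(x)\le C\|v\|^2$. The bounded polynomial $Q$ is the constant $p(v)$. Then $p+\sigma A$ is convex for every real $\sigma$, so $A$ is affine. Since $A(0)=0$, (c) follows. □

For the rest of this section, assume $0\in K$. Write each constraint $g\in\{g_1,\dots,g_m\}$ as $g=g(0)+\ell+p$, with $\ell$ linear and $p$ as in Lemma 2.1. The objects $\ell,p,E_s,\pi_s,\omega$ always refer to the constraint under consideration. On $K$ we have

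$$0\le p(x)\le-g(0)-\ell(x). \tag{3}$$

**Lemma 2.2.** *For $x\in K$, $\operatorname{dist}(x,0^+K)\le C(1+\|x\|)^{1/2}$.*

*Proof.* By Lemma 2.1(b), $0^+K$ contains the polyhedral cone of vectors $v$ satisfying $v\in E_0$ and $\ell(v)\le0$ for every constraint. By (3) and Lemma 2.1(a), a point $x\in K$ violates these linear conditions by at most $C(1+\|x\|)^{1/2}$. By Hoffman's theorem [12], the distance to the solution set of a consistent linear system is at most a constant times the violation. □

Now consider a curve in $K$, defined for large $r$, of the form

$$x(r)=\sum_{l=1}^nr^{a_l}v_l+\rho(r),\qquad1\ge a_1>\dots>a_n>0,\qquad\rho\text{ bounded}. \tag{4}$$

For a constraint $g$, let $a(g)$ be the largest $a_l$ with $\ell(v_l)\ne0$, and let $a(g)=0$ if there is none. The next lemma allows us to change the exponents of the curve without leaving $K$.

**Lemma 2.3.** *For the curve (4), the following hold.*

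(a) *If $a(g)=a_l$, then $\ell(v_l)<0$. If $s\ge2$ and $\pi_sv_l\ne0$, then $sa_l\le a(g)$.*

(b) *Fix a sufficiently large $\Lambda$. For each $l$ with $a_l>1/2$, the vector $d_l=\sum_{j\le l}\Lambda^{-j}v_j$ lies in $0^+K$ and in every $E_0$. Moreover, $\ell(d_l)<0$ if $a(g)\ge a_l$, and $\ell(d_l)=0$ otherwise.*

(c) *Let $j\le n$, and let $b_1\ge\dots\ge b_j>0$ satisfy*

$$sa_l\le a_{l'}\ \Longrightarrow\ sb_l\le b_{l'}\qquad(l,l'\le j,\ \ s=2,4,\dots). \tag{5}$$

*Put $Z(\sigma)=\sum_{l\le j}\lambda_l\sigma^{b_l}v_l$, where the $\lambda_l$ are positive and all ratios $\lambda_l/\lambda_{l+1}$ are sufficiently large. Then there is $\eta>0$ such that $\eta Z(\sigma)\in K$ for all large $\sigma$.*

(d) *There is $x_*\in\operatorname{span}\{v_1,\dots,v_n\}$ such that $x_*+\rho(r)\in K$ for all large $r$.*

*Proof.* By (3), $\ell(x(r))$ is bounded above, which gives the sign in (a). By (3) and Lemma 2.1(a), $\|\pi_sx(r)\|^s=O(r^{a(g)})$. On the other hand, $\pi_sv_l\ne0$ implies $\|\pi_sx(r)\|\ge\kappa r^{a_l}$ for large $r$. This proves (a).

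In particular, $v_l\in E_0$ when $a_l>1/2$. For large $\Lambda$, the sign of $\ell(d_l)$ is that of its first nonzero term, and (b) follows.

For (c), fix a constraint $g$. If $a(g)<a_j$, then $v_1,\dots,v_j\in E_0\cap\ker\ell$ by (a). Hence $g$ is invariant under translations by their span.

Otherwise $a(g)=a_{l'}$ with $l'\le j$. By (a), (5) and the choice of the $\lambda_l$, for $\sigma\ge1$ we have
$$\ell(Z(\sigma))\le-\kappa\sigma^{b_{l'}},\qquad\omega(Z(\sigma))\le C\sigma^{b_{l'}}.$$
For $0<\eta\le1$ and $w$ in a bounded set $W$, Lemma 2.1(a) gives
$$g(\eta Z(\sigma)+w)\le(C\eta^2-\kappa\eta)\sigma^{b_{l'}}+C_W.$$
For small $\eta$, the right side tends to $-\infty$. Taking $w=0$ in both cases proves (c).

For (d), take $j=n$, $b_l=a_l$, and a bounded set $W$ containing the values of $\rho$. Put $x_*=\eta Z(\sigma)$ for one large $\sigma$. In the first case above, $g(x_*+\rho(r))=g(x(r))\le0$. In the second, the last estimate applies. □

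## 3. Main results

Suppose that $0\in K$ and that
$$f(x)=B(x,x)+\langle q,x\rangle+f(0),$$
with $B$ symmetric and bilinear, has descent exponent $\alpha>0$. Choose a semialgebraic minimizer $x(r)$ in Definition 2.1. It has the form (4), and $f(x(r))=-\mu(r)<0$ for large $r$. Since $\mu(r)\le\mu(\|x(r)\|)$, we have $a_1=1$. Put
$$B_{ij}=B(v_i,v_j),\qquad\beta=\max\{a_i+a_j\mid B_{ij}\ne0\},$$
with $\beta=0$ if all $B_{ij}$ vanish. The following lemma rounds the exponents of this curve to integers.

**Lemma 3.1.** *Let $h\in\{1,2\}$. If $h=2$, assume that $q=0$ and that $B(v_l,\cdot)=0$ whenever $a_l>1/2$. Then $\alpha\le\max\{\beta,1/h\}$. If $\beta>1/h$, then $\alpha=(k+1)/(hk)$ for an integer $k\ge1$.*

*Proof.* The first assertion follows from
$$f(x(r))=\sum_{i,j}B_{ij}r^{a_i+a_j}+O(r^{1/h}).$$
Let $\beta>1/h$. Since $f(x(r))<0$, the coefficient of $r^\beta$ is nonpositive. Hence there are $i\le j$ with $a_i+a_j=\beta$ and $B_{ij}<0$. In particular, $1/(2h)<a_i\le1/h$. With $k=\lfloor1/(ha_j)\rfloor\ge1$, we get
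$$\alpha\le a_i+a_j\le\frac1h+\frac1{hk}.$$

For the reverse inequality, define for $l\le j$
$$b_l=\begin{cases}hk,&a_l>1/h,\\ k,&a_i\le a_l\le1/h,\\ \lfloor a_l/a_j\rfloor,&a_l<a_i.\end{cases}$$
These numbers are nonincreasing and $b_j=1$; if $i=j$, this holds because $k=1$. To check (5), let $sa_l\le a_{l'}$ with $s\ge2$ even.

- If $a_l\ge a_i$, then $s<2h$, so $s=h=2$ and $a_l\le1/2<a_{l'}$. Hence $sb_l=2k=b_{l'}$.
- If $a_l<a_i$ and $a_{l'}\le1/h$, then $sb_l\le\lfloor a_{l'}/a_j\rfloor\le b_{l'}$.
- If $a_l<a_i$ and $a_{l'}>1/h$, then $h=2$. The integer $(s/2)b_l$ is at most $1/(2a_j)$, so $sb_l\le2k=b_{l'}$.

Apply Lemma 2.3(c) with $\lambda_l=M^{3^{j-l}}$ and $M$ large. If $l\le l'\le j$ and $B_{ll'}\ne0$, then $a_l+a_{l'}\le a_i+a_j$. Thus either $(l,l')=(i,j)$ or $l>i$. In the latter case,
$$b_l+b_{l'}\le\lfloor a_i/a_j\rfloor+1\le k+1,\qquad\lambda_l\lambda_{l'}\le\lambda_i^{2/3}.$$
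Consequently, for $\sigma\ge1$ and with $C$ independent of $M$,
$$B(Z(\sigma),Z(\sigma))\le\big(\lambda_i\lambda_jB_{ij}+C\lambda_i^{2/3}\big)\sigma^{k+1}.$$
The coefficient is negative for large $M$. Also $\langle q,Z(\sigma)\rangle=O(\sigma^k)$ and $\|Z(\sigma)\|=O(\sigma^{hk})$. The points $\eta Z(\sigma)\in K$ therefore show that $\alpha\ge(k+1)/(hk)$. □

We can now list the descent exponents.

**Theorem 3.1.** *The descent exponent of a polynomial of degree at most 2 on a set of the form (1) belongs to the set $\mathcal S$ in (2). Every number in $\mathcal S$ occurs in some dimension.*

*Proof.* The second assertion is Example 4.4. For the first, assume $0\in K$ and $\alpha>0$. By Lemma 3.1 with $h=1$, either $\alpha=1+1/k$, or both $\beta\le1$ and $\alpha\le1$. It remains to show that $\beta\le1$ and $\alpha<1$ imply $\alpha\le3/4$.

Write $x=x(r)$, and let $x'=x_*+\rho(r)\in K$ be the bounded curve from Lemma 2.3(d).

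*Step 1: the terms larger than $\sqrt r$.* Let $a_1,\dots,a_L$ be the exponents greater than $1/2$, and let $V=\operatorname{span}\{v_1,\dots,v_L\}$. Since $\beta\le1$, $B$ vanishes on $V\times V$. With the vectors $d_l$ of Lemma 2.3(b),
$$x=\sum_{l\le L}u_ld_l+y,\qquad u_l\asymp r^{a_l},\qquad y=\sum_{l>L}r^{a_l}v_l+\rho(r)=O(r^{1/2}).$$
Explicitly, $u_l=\Lambda^lr^{a_l}-\Lambda^{l+1}r^{a_{l+1}}$ for $l<L$, and $u_L=\Lambda^Lr^{a_L}$.

The affine function $\phi_l(z)=2B(z,d_l)+\langle q,d_l\rangle$ is invariant under translations by $V$, and $f(z+td_l)=f(z)+t\phi_l(z)$. Since $d_l\in0^+K$ and $\alpha<1$, we have $\phi_l\ge0$ on $K$. Furthermore,

$$f(x)=f(y)+\sum_{l\le L}u_l\phi_l(x). \tag{6}$$

Let $J$ be the set of $l\le L$ such that $B(d_l,v_j)\ne0$ for some $j$. For $l\in J$ we have $\phi_l(x)\asymp r^{a_j}$, where $j$ is the first such index. For $l\notin J$ we have $\phi_l(x)=\phi_l(x')$. Put
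$$\Sigma=\sum_{l\in J}u_l\phi_l(x).$$
As $x'$ is bounded, (6) becomes

$$f(x)=f(y)+\sum_{l\le L}u_l\phi_l(x')+(1+o(1))\Sigma. \tag{7}$$

By (6), $0\le\Sigma\le-f(y)=O(r)$. Hence there is $\theta\in[\frac14,\frac13]$ with $\Sigma+r^{3/4}\asymp r^{3\theta}$. If $B(d_l,v_j)\ne0$, then $\Sigma\ge\kappa r^{a_l+a_j}$. Therefore

$$B(d_l,v_j)=0\qquad\text{whenever }a_l>2\theta\text{ and }a_j>\theta. \tag{8}$$

*Step 2: a parabola in $K$.* Let $N$ be the last index with $a_N>2\theta$, so that $1\le N\le L$. For a large constant $M$, put
$$Y=\sum_{\theta<a_l\le1/2}r^{a_l}v_l,\qquad U=Y+Mr^{1/2}d_L,\qquad D=\sum_{l\le N}u_ld_l+Mr^{1/2+\theta}d_N.$$
Note that $y-Y=O(r^\theta)$. We claim that, for each fixed large $r$,
$$z(\sigma)=x'+\sigma U+\sigma^2D\in K\qquad\text{for all large }\sigma.$$
Fix a constraint $g$. Since $\theta\ge1/4$, Lemma 2.3(a) gives $Y\in E_0\oplus E_2$.

Suppose first that $a(g)>2\theta$, so that $\ell(d_N)<0$. By Lemma 2.1(b) and (c), $g(z(\sigma))$ is a polynomial in $\sigma$ of degree at most 2. Its coefficient of $\sigma^2$ is $p(Y)+\ell(D)$. The same lemma and $p(y-Y)\ge0$ give
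$$p(x)=p(y)\ge p(Y)-Cr^{1/2+\theta}.$$
Also $\ell(x)=\sum_{l\le N}u_l\ell(d_l)+O(r^{2\theta})$. Since $g(x)\le0$ and $2\theta\le\frac12+\theta$, we obtain
$$p(Y)+\sum_{l\le N}u_l\ell(d_l)\le Cr^{1/2+\theta}.$$
Thus $p(Y)+\ell(D)<0$ if $M$ is large, and then $g(z(\sigma))\to-\infty$.

Suppose next that $a(g)\le2\theta$. Then $\ell(D)=0$, and $Y\in E_0$ by Lemma 2.3(a). Hence $g(z(\sigma))=g(x')+\sigma\ell(U)$. If $a(g)>1/2$, then $\ell(d_L)<0$, so $\ell(U)<0$ for large $M$. Otherwise $\ell(U)=\ell(Y)$, which is zero or has a negative leading term in $r$. This proves the claim.

*Step 3: the function along the parabola.* By (8) and the vanishing of $B$ on $V\times V$, we have $B(D,D)=B(D,U)=0$. Thus $f(z(\sigma))$ has degree at most 2 in $\sigma$. Since $\|z(\sigma)\|=O(\sigma^2)$ and $\alpha<1$, its coefficient of $\sigma^2$ is nonnegative:

$$B(U,U)+\sum_{l\le N}u_l\phi_l(x')+Mr^{1/2+\theta}\phi_N(x')\ge0. \tag{9}$$

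Now let $r\to\infty$. We have
$$B(U,U)=B(Y,Y)+2Mr^{1/2}B(Y,d_L)=f(y)+Mr^{1/2}\phi_L(x)+O(r^{1/2+\theta}).$$
The quantity $r^{1/2}\phi_L(x)$ is $o(\Sigma)$ if $L\in J$, and $O(r^{1/2})$ otherwise. Combining (7), (9) and $\phi_l(x')\ge0$ gives
$$f(x)\ge(1+o(1))\Sigma-Cr^{1/2+\theta}.$$
If $\theta>1/4$, then $\Sigma\asymp r^{3\theta}$ and $3\theta>\frac12+\theta$. This contradicts $f(x)<0$. Hence $\theta=1/4$ and $\mu(r)\le Cr^{3/4}$. □

Applying the theorem to $f(x)=\langle Tx,x\rangle$ gives the following.

**Corollary 3.1.** *On a set of the form (1), assumption (A2) holds if and only if $\langle Tx,x\rangle\ge-C(1+\|x\|^{3/4})$ on $K$ for some $C$.*

We return to variational inequalities. For $0<\varepsilon\le1$, put
$$\mathcal E_\varepsilon=\{e\in\mathcal H\mid\|e\|\le1,\ \langle e,v\rangle\ge\varepsilon\|v\|\ \ \forall v\in0^+K\}.$$
Any other fixed bound on $\|e\|$ would change only the constant in the next theorem.

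**Theorem 3.2.** *Let $K$ have the form (1), and let $\bar x\in K$ and $c_0\in\mathcal H$. Suppose that $f(x)=\langle Tx+c_0,x-\bar x\rangle$ satisfies*

$$\liminf f(x)/\|x\|\ge0\qquad\text{as }\|x\|\to\infty\text{ in }K. \tag{10}$$

*Let $\alpha$ be the descent exponent of $f$, and put $\alpha'=\max\{\alpha,1/2\}$. There is $C=C(T,K,\bar x,c_0)$ with the following property. For all $\varepsilon\in(0,1]$ and $e\in\mathcal E_\varepsilon$, the problem $\mathrm{sAVI}(T,c_0+e,K)$ is solvable, and every solution satisfies*
$$\|x-\bar x\|\le C\varepsilon^{-1/(1-\alpha')}\le C\varepsilon^{-4}.$$

*Proof.* By (10), $\alpha<1$, so $\alpha'\le3/4$ by Theorem 3.1. Let $x\in K$ and $r=\|x-\bar x\|\ge1$. Lemma 2.2, applied to $K-\bar x$, gives $\langle e,x-\bar x\rangle\ge\varepsilon r-Cr^{1/2}$. Hence, for some $C_1\ge1$ independent of $e$ and $\varepsilon$,

$$\langle Tx+c_0+e,x-\bar x\rangle\ge\varepsilon r-C_1r^{\alpha'}. \tag{11}$$

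At a solution the left side is nonpositive. Every solution therefore lies within distance $r_\varepsilon=(C_1/\varepsilon)^{1/(1-\alpha')}$ of $\bar x$.

A variational inequality with a continuous map on a nonempty compact convex set is solvable [13]. Take a solution on $\{x\in K\mid\|x-\bar x\|\le2r_\varepsilon\}$. By (11), the ball constraint is inactive there, so this point solves the problem on $K$. □

**Corollary 3.2.** *Let $K$ have the form (1), let $\bar x\in K$, and assume (A1) and (A2). There is $C=C(T,K,\bar x)$ such that, whenever $T\bar x+c\in\mathcal E_\varepsilon$, every solution of $\mathrm{sAVI}(T,c,K)$ satisfies $\|x-\bar x\|\le C\varepsilon^{-4}$.*

*Proof.* We verify (10) for $c_0=-T\bar x$ by the recession argument of [2]. Suppose that $x^k\in K$, $\|x^k\|\to\infty$ and $f(x^k)\le-\kappa\|x^k\|$. Along a subsequence, $x^k/\|x^k\|\to v\in0^+K$ with $\langle Tv,v\rangle\le0$. By (A1), $(T+T^*)v=0$. Hence
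$$\langle Tx^k,x^k\rangle=f(x^k)+\langle(T+T^*)x^k,\bar x\rangle-\langle T\bar x,\bar x\rangle=f(x^k)+o(\|x^k\|),$$
which contradicts (A2). □

In the setting of this corollary, suppose also that $K$ contains no line, as (A3) requires. Then $\mathcal E_\varepsilon\ne\varnothing$ for small $\varepsilon$. Put
$$R(\varepsilon)=\sup\{\|x-\bar x\|\mid x\text{ solves }\mathrm{sAVI}(T,c,K),\ T\bar x+c\in\mathcal E_\varepsilon\}.$$
This function is finite and semialgebraic. Hence $1+R(\varepsilon)\asymp\varepsilon^{-\gamma}$ as $\varepsilon\downarrow0$, for a rational $\gamma\ge0$. We call $\gamma$ the *solution exponent* of $(T,K,\bar x)$.

**Theorem 3.3.** *Consider the triples $(T,K,\bar x)$ satisfying (A1) and (A2), where $K$ has the form (1) and contains no line.*

(a) *Always $\gamma\le4$. If $T$ is positive semidefinite on $\mathcal H$, then $\gamma\le2$.*

(b) *Every rational number in $(2,4]$ is the solution exponent of a triple in $\mathbb R^4$.*

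(c) *For self-adjoint $T$, the solution exponents greater than 2 are exactly the numbers $2+2/j$, $j=1,2,\dots$. Each occurs in $\mathbb R^3$.*

*Proof.* Translate so that $\bar x=0$. By the proof of Corollary 3.2, the function $f(x)=\langle Tx,x\rangle$ then satisfies (10). If $T$ is positive semidefinite, then $\alpha=0$. Thus (a) follows from Theorem 3.2. Assertion (b) is Example 4.2.

Let $T$ be self-adjoint. If $\alpha\le1/2$, then $\gamma\le2$. Suppose that $\alpha>1/2$, and take the minimizing curve (4).

We show by induction that $B(v_l,\cdot)=0$ whenever $a_l>1/2$. If this holds for the preceding indices, then
$$f(x(r))=B_{ll}r^{2a_l}+o(r^{2a_l}),$$
so $B_{ll}\le0$. The vector $d_l\in0^+K$ satisfies $B(d_l,d_l)=\Lambda^{-2l}B_{ll}\le0$. By (A1), $B(d_l,\cdot)=0$, and hence $B(v_l,\cdot)=0$.

Lemma 3.1 with $h=2$ now gives $\alpha=(k+1)/(2k)$. Here $k\ge2$, because $\alpha<1$. We claim that

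$$\gamma=\frac1{1-\alpha}=2+\frac2{k-1}. \tag{12}$$

The upper bound is Theorem 3.2. For the lower bound, fix $e_0\in\mathcal E_{\varepsilon_0}$. For $\varepsilon\le\varepsilon_0$, put $e=(\varepsilon/\varepsilon_0)e_0\in\mathcal E_\varepsilon$. As in (11), the function $F(x)=\frac12f(x)+\langle e,x\rangle$ is coercive on $K$. A minimizer $x_\varepsilon$ solves $\mathrm{sAVI}(T,e,K)$. For every large $r$,
$$\kappa r^\alpha-\varepsilon r/\varepsilon_0\le-F(x_\varepsilon)\le C\big(1+\|x_\varepsilon\|^\alpha+\varepsilon\|x_\varepsilon\|\big).$$
Take $r$ to be a small fixed multiple of $\varepsilon^{-1/(1-\alpha)}$. The left side is then a positive multiple of $\varepsilon^{-\alpha/(1-\alpha)}$. For small $\varepsilon$, this forces $\|x_\varepsilon\|\ge\kappa\varepsilon^{-1/(1-\alpha)}$ and proves (12). Example 4.3 shows that every $k\ge2$ occurs. □

## 4. Examples

In Examples 4.1–4.3 and 4.5 we take $\bar x=0$. In each of them, $0^+K$ is the nonnegative $t$-axis, on which $T$ and $T^*$ vanish. Thus (A1) holds, and the margin is the last coordinate of $c$. Slater's condition also holds, so the solutions are characterized by their Karush–Kuhn–Tucker systems.

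The first example shows that the exponent 4 cannot be lowered, even for quadratic constraints and a unique solution.

**Example 4.1.** Let $0<\varepsilon\le1/2$ and
$$K=\{(w,z,t)\mid w^2\le z,\ z^2\le t\},\qquad T(w,z,t)=(-z,0,0),\qquad c=(-\tfrac12,0,\varepsilon).$$
Since $|\langle Tx,x\rangle|=|wz|\le t^{3/4}$ on $K$, (A2) holds. The multipliers of the two constraints satisfy
$$2\nu_1w=z+\tfrac12,\qquad\nu_1=2\nu_2z,\qquad\nu_2=\varepsilon.$$
Both are positive, so $z=w^2$, $t=w^4$ and $4\varepsilon w=1+1/(2w^2)$. The last equation has exactly one real root, which exceeds $1/(4\varepsilon)$. The unique solution therefore satisfies $\|x\|>(4\varepsilon)^{-4}$.

**Remark 4.1.** For $\varepsilon=0$ this system has no solution, so the inequality in (A3) must be strict. This confirms the conclusion drawn from [2, Example 4.3]. The problem printed there does have a solution, namely $(-1,1)$.

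The next example realizes every rational solution exponent in $(2,4]$.

**Example 4.2.** Let $a,b$ be integers with $b\ge2a\ge2$, and let
$$K=\{(y,w,z,t)\mid y\ge0,\ y^{2a}\le w,\ y^{2b}\le z,\ w^2\le z,\ z^2\le t\},$$
$$T(y,w,z,t)=(-2aw,\ y,\ -w,\ 0).$$
On $K$ we have $\langle Tx,x\rangle=-(2a-1)wy-wz=O(1+t^{3/4})$, so (A2) holds. We show that $\gamma=2b/(b-a)$.

Let $x$ be a solution for $c\in\mathcal E_\varepsilon$. The last constraint has multiplier $c_4>0$, so $t=z^2$. The multipliers $\nu_1,\nu_2,\nu_3$ of the three middle constraints satisfy

$$\begin{cases}2aw-c_1\le2a\nu_1y^{2a-1}+2b\nu_2y^{2b-1},\\ \nu_1=y+c_2+2\nu_3w,\\ 2c_4z=w-c_3+\nu_2+\nu_3.\end{cases} \tag{13}$$

For the upper bound, we may assume $z>1$. If $\nu_1>0$, then $w=y^{2a}\le z^{a/b}$. If $\nu_1=0$, then $y\le1$, so $\nu_2=0$ and $2aw\le1$. In both cases $w\le z^{a/b}$. Testing the variational inequality with the origin gives
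$$\varepsilon z^2\le(2a-1)wy+wz+y+w+z\le Cz^{1+a/b}.$$
Hence $\|x\|=O(\varepsilon^{-2b/(b-a)})$.

For the lower bound, take $c=(-\frac12,0,0,\varepsilon)$ with $\varepsilon<1/2$. The first line of (13) forces $y>0$. Then $\nu_1>0$ and $w=y^{2a}>0$. If $\nu_2=\nu_3=0$, that line would read $2aw+\frac12\le2aw$. Thus $z=w^{b/a}$ or $z=w^2$. The third line gives $2\varepsilon z\ge w$, so $w>1$ and $z\le w^{b/a}$. Consequently $2\varepsilon z\ge z^{a/b}$, and every solution has
$$t\ge(2\varepsilon)^{-2b/(b-a)}.$$

One constraint suffices for the self-adjoint exponents.

**Example 4.3.** For an integer $k\ge2$, let
$$K=\{(w,z,t)\mid w^{2k}+z^2\le t\},\qquad T(w,z,t)=(-z,-w,0).$$
The function $\langle Tx,x\rangle=-2wz$ has descent exponent $\frac12+\frac1{2k}<1$ on $K$. Hence (A2) holds, and (12) gives $\gamma=2+2/(k-1)$.

We now realize every number in $\mathcal S$ as a descent exponent.

**Example 4.4.** The functions $0$, $-z$ and $-z^2$ on $\mathbb R$ give the exponents $0$, $1$ and $2$. For even $k$, the function $-wz$ on $\{w^k\le z\}$ gives $1+1/k$.

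For odd $k\ge3$, take $f=uv-wz$ on $\{(u,v,w,z)\mid w^2\le u,\ w^{k-1}\le v\}$. On this set,
$$f\ge w^{k+1}-wz\ge-|z|^{1+1/k},$$
while $f(s^2,s^{k-1},s,2s^k)=-s^{k+1}$. Again the exponent is $1+1/k$.

Every rational number in $(0,3/4]$ can be written as $\alpha=1-n/(4j)$ with integers $1\le j\le n<4j$. Let $\xi=(y,w_0,\dots,w_n)$, and let $\mathcal Q$ consist of the quadratic forms
$$-w_n^2,\qquad w_j^2-w_0y,\qquad w_{i-1}w_{i+1}-w_i^2\quad(1\le i<n).$$
Put $f(\xi,t)=t-2\|\xi\|^2$ and
$$K=\{(\xi,t)\mid w_0,\dots,w_n\ge0,\ \ y^2\le w_0,\ \ 2\|\xi\|^2+Q(\xi)\le t\ \ \forall Q\in\mathcal Q\}.$$
All constraints are convex and of degree at most 2, and $\|\xi\|^2\le t$ on $K$.

If $f<0$ at a point of $K$, then every $Q\in\mathcal Q$ is negative there. Thus the sequence $(w_i)$ is positive and log-concave, and $w_j^2<w_0^{3/2}$. It follows that
$$w_n/w_0\le(w_j/w_0)^{n/j}\le w_0^{-n/(4j)},\qquad-f\le w_n^2\le w_0^{2\alpha}\le t^\alpha.$$

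Conversely, for $s\ge1$ take $y=\sqrt s$ and $w_i=2^{-i^2}s^{1-i/(4j)}$. Every $Q\in\mathcal Q$ is then at most $-\frac34w_n^2$. The choice $t=2\|\xi\|^2-\frac34w_n^2$ gives a point of $K$ of norm $O(s^2)$ at which $-f\asymp s^{2\alpha}$. Hence the descent exponent is $\alpha$.

The last example shows that convexity of the defining polynomials cannot be replaced by convexity of the set.

**Example 4.5.** For an integer $j\ge1$, let
$$K=\{(z,t)\mid z\ge0,\ z^{2+1/j}\le t\},\qquad T(z,t)=(-z,0),\qquad c=(-\tfrac12,\varepsilon).$$
This convex set is defined by the polynomial inequalities $z\ge0$, $t\ge0$ and $z^{2j+1}\le t^j$. Assumption (A2) holds because $z^2\le t^{2j/(2j+1)}$. Every solution satisfies
$$\varepsilon(2+1/j)z^{1+1/j}\ge z+\tfrac12,$$
so $t>(3\varepsilon)^{-(2j+1)}$. Thus no single exponent works for all convex semialgebraic sets, even in the plane.

## 5. Conclusions

On sets defined by convex polynomials, Vu's assumptions place all solutions within distance $O(\varepsilon^{-4})$ of the reference point, and the exponent is optimal. Above 2, the solution exponents fill the rationals up to 4, while self-adjoint operators allow only $4,3,\frac83,\frac52,\dots$. The upper bound comes from the absence of descent exponents in $(\frac34,1)$. We have not estimated the multiplicative constant, which depends on the data, or classified the solution exponents in $[0,2]$.
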